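# Exact Worst-Case Gaps of the Tensor and Completely Positive Hierarchies for Flow Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a directed acyclic graph whose longest $(s,t)$-path has $N$ arcs. Sagnol, Blanco and Sauvage approximate the cone of flow matrices of $G$ by two hierarchies: a linear one, based on tensors, and a semidefinite one, based on a completely positive representation. We determine the worst-case error of both at every level, when the second is built from Parrilo's cones. For the quadratic shortest path problem with interaction costs in $[0,1]$, and for $2\le k\le N$, the largest additive gap at degree $k$ is exactly $(N-k)(N-k+1)$ for either hierarchy. The lower bound comes from a semidefinite solution on a series of large bundles of parallel arcs, in which the pairs of arcs of any path that carry positive flow form a graph of treewidth less than $k$. We also find the exact level at which the tensor hierarchy converges on each acyclic graph.

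**Keywords** Flows in graphs, Integrality gaps, Copositive programming, Treewidth

## 1 Introduction

We write $[N]=\{1,\dots,N\}$ and $\langle Q,X\rangle=\sum_{e,f}Q_{ef}X_{ef}$. The field with $p$ elements is $\mathbb F_p$, and $\operatorname{tw}(F)$ is the treewidth of an undirected graph $F$.

Let $G=(V,E)$ be a *proper DAG*, that is, a directed acyclic graph in which each vertex lies on a path from the source $s$ to the sink $t$. Parallel arcs are allowed. A *path* of $G$ without specified ends is an $(s,t)$-path. The set of paths is $\mathcal P$, and $N$ is the largest number of arcs in a path. A *flow of value $u$* is a nonnegative combination of incidence vectors $\mathbf 1_P$ with total weight $u$. The graph $H_{q,N+1}$ consists of $N$ bundles of $q$ parallel arcs, placed in series.

Sagnol, Blanco and Sauvage [SBS17] introduced the *cone of flow matrices*
$$\mathcal K=\operatorname{cone}\{\mathbf 1_P\mathbf 1_P^T:P\in\mathcal P\}.$$
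Linear optimization over this cone captures the quadratic shortest path problem (QSPP),
$$\operatorname{qspl}(Q)=\min_{P\in\mathcal P}\mathbf 1_P^TQ\mathbf 1_P .$$
They define polyhedral relaxations $\mathcal K_2\supseteq\mathcal K_3\supseteq\cdots$ and prove that $\mathcal K_N=\mathcal K$ [SBS17, Proposition 4.1]. They also prove that $\mathcal K$ consists of the completely positive matrices in $\mathcal K_2$ [SBS17, Theorem 4.2]. Relaxing complete positivity gives a second hierarchy. We use the standard relaxations of Parrilo for this purpose, and denote the resulting cone of degree $k$ by $\mathcal K_k^+$.

These results do not bound the error before convergence, and they do not compare the two hierarchies. In the QSPP experiments of [SBS17], the mean gap of $\mathcal K_2^+$ is often several times smaller than that of $\mathcal K_2$. We show that this advantage disappears in the worst case, at every level.

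**Related work** The tensor hierarchy is a variant of that of Sherali and Adams [SA90]. For problems with pairwise interactions, consistent distributions on $k$ variables give an exact relaxation when the interaction graph has treewidth less than $k$ [WJ04]. Converses were proved for local consistency by Atserias, Bulatov and Dalmau [ABD07], and for Sherali–Adams by Carbonnel, Romero and Živný [CRZ18]. These are the results closest to our lower bound. Approximation through subgraphs of small treewidth is studied in [RWZ21]. The case of forests, with a conditional hardness bound, is treated in [LM24].

The converses rest on parity equations. Such equations also give sum-of-squares lower bounds [Gri01, Sch08], but at the cost of a constant factor in the level. Some loss is unavoidable for these instances: an inconsistent parity system on a triangle survives the linear relaxation of degree two, but not the semidefinite one. Our main task is to remove this loss. We perturb the equations by a sparse noise with small Fourier coefficients, obtained as in [AR94]. We then use an approximately orthogonal decomposition of the kind developed for high-dimensional expanders [GLL22].

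For the stable set problem, the level at which copositive hierarchies become exact is studied in [dKP02, VVD25, BV26]. The last of these proves the conjecture of de Klerk and Pasechnik and observes that its degree bound is tight. Semidefinite bounds for the QSPP are developed in [HS20]. We know of no published determination of the worst-case gap of either hierarchy for flow matrices.

**Organization and contribution** Section 2 defines the hierarchies and states the main result, Theorem 2.1: for interaction costs in $[0,1]$, both have worst-case additive gap $(N-k)(N-k+1)$ at degree $k$. Section 3 proves the upper bound. It also replaces $N$, in the convergence result for the tensor hierarchy, by a parameter that is exact for every proper DAG (Theorem 3.3). Section 4 proves the lower bound, on graphs $H_{q,N+1}$ with large $q$. Section 5 derives exact gaps for sparse interactions on these graphs and for maximization, and treats pairwise capacities. Section 6 lists open questions.

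## 2 The two hierarchies and their gaps

Let $\mathcal T_k$ be the cone of tensors $T=(T_J)$, indexed by the sets $J\subseteq E$ with $|J|\le k$, such that
$$\operatorname{beam}_J(T):=(T_{J\cup\{e\}})_{e\in E}\quad\text{is a flow of value }T_J\qquad(|J|\le k-1).$$
This is the definition of [SBS17], with the value of the diagonal flow recorded as $T_\emptyset$. For $k\ge2$, put $\operatorname{mat}T=(T_{\{e,f\}})_{e,f}$ and
$$\mathcal K_k=\{\operatorname{mat}T:T\in\mathcal T_k\}.$$

For the second hierarchy, take variables $z=(z_e)_{e\in E}$ and put $\sigma=\sum_ez_e$. Let $\Sigma_k$ be the cone generated by the forms $z^\alpha g^2$, where $g$ is homogeneous and $|\alpha|+2\deg g=k$. Parrilo's cone of order $k-2$ consists of the symmetric matrices $M$ with $\sigma^{k-2}z^TMz\in\Sigma_k$ [Par00, dKP02, PVZ07]. Its dual is
$$\mathcal D_k=\Big\{\big(L(\sigma^{k-2}z_ez_f)\big)_{e,f}:\ L\text{ is a linear functional on forms of degree }k,\ L\ge0\text{ on }\Sigma_k\Big\}.$$
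The cones $\mathcal D_k$ decrease to the completely positive cone. We define
$$\mathcal K_k^+=\mathcal K_2\cap\mathcal D_k .$$
For $k=2$, these are the positive semidefinite matrices in $\mathcal K_2$, as in [SBS17]. Both $\mathcal K_k$ and $\mathcal K_k^+$ are described by moments of degree $k$.

For a cone $\mathcal R$ of this kind, let $\mathcal R(u)$ be the set of its matrices whose diagonal is a flow of value $u$. Put
$$\operatorname{gap}_{\mathcal R}(Q)=\operatorname{qspl}(Q)-\min_{X\in\mathcal R(1)}\langle Q,X\rangle .$$
We call a symmetric matrix $Q$ *normalized* if $0\le Q_{ef}\le1$ for all $e\ne f$. Its diagonal is unrestricted. The QSPP test instances of [SBS17] are normalized.

**Theorem 2.1.** *Let $2\le k\le N$, and let $\mathcal R$ be $\mathcal K_k$ or $\mathcal K_k^+$. For every proper DAG whose longest path has $N$ arcs, and every normalized $Q$,*
$$\operatorname{gap}_{\mathcal R}(Q)\le(N-k)(N-k+1).$$
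*For some $q$ depending on $k$ and $N$, there is a $0/1$ cost matrix on $H_{q,N+1}$ for which both relaxations have value $0$ and equality holds.*

## 3 Upper bounds

A *cut* will mean a set of arcs that meets every path exactly once. If $d(v)$ is the length of a longest $(s,v)$-path, then the sets
$$C_a=\{(u,v)\in E:d(u)<a\le d(v)\},\qquad a\in[N],$$
are cuts, and they cover $E$.

Let $T\in\mathcal T_k$ and $|J|\le k-1$. For every cut $C$ we have
$$T_J=\sum_{e\in C}T_{J\cup\{e\}}. \tag{1}$$
Moreover, each arc of $J$ carries the whole value of $\operatorname{beam}_J(T)$. Therefore
$$\text{every path in a decomposition of }\operatorname{beam}_J(T)\text{ contains }J. \tag{2}$$
In particular, an entry of $T$ vanishes unless its index set lies on a path.

### 3.1 From semidefinite solutions to tensors

For $T\in\mathcal T_k$ and $|J|\le k-2$, define $X^J=(T_{J\cup\{e,f\}})_{e,f}$. Its diagonal is a flow of value $T_J$.

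**Lemma 3.1.** *For every $X\in\mathcal K_k^+$ there is $T\in\mathcal T_k$ such that*
$$X=\sum_{(e_1,\dots,e_{k-2})\in E^{k-2}}X^{\{e_1,\dots,e_{k-2}\}}. \tag{3}$$
*If all paths have $N$ arcs, then $\mathcal K_k^+\subseteq\mathcal K_k$.*

*Proof.* Let $L$ represent $X$. Note that $L$ is nonnegative on monomials.

For $v\notin\{s,t\}$, let $h_v(z)$ be inflow minus outflow at $v$. The columns of $X$ are flows, so $L(\sigma^{k-2}h_v^2)=0$. Hence $L(mh_v^2)=0$ for each monomial $m$ of degree $k-2$. The map $g\mapsto L(mg^2)$ is positive semidefinite on linear forms, so $L(mz_eh_v)=0$ for all $e$. Thus, for each monomial $m$ of degree $k-1$, the vector
$$\varphi_m=(L(mz_e))_{e\in E}$$
is nonnegative and satisfies conservation. It is therefore a flow.

If $e\neq f$ lie in a common cut, then $X_{ef}=0$, so $L$ vanishes on all monomials divisible by $z_ez_f$. Suppose that $z_e$ divides $m$. Evaluating $\varphi_m$ on a cut containing $e$ shows that its value is $L(mz_e)$. Consequently $L(mz_e)=L(mz_f)$ whenever both $z_e$ and $z_f$ divide $m$.

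Such exchanges connect any two monomials of degree $k$ with the same support $J$. Let $T_J$ be the common value of $L$ on them. For $1\le|J|\le k-1$, choose $m$ with support $J$. Then $\operatorname{beam}_J(T)=\varphi_m$ is a flow of value $T_J$. Also, $(T_{\{e\}})_e=\sum_{f\in C_1}\operatorname{beam}_{\{f\}}(T)$ is a flow, and we let $T_\emptyset$ be its value. So $T\in\mathcal T_k$, and expanding $\sigma^{k-2}$ gives (3).

If all paths have $N$ arcs, the entries of a flow of value $u$ sum to $Nu$. Then (3) reads $X=N^{k-2}\operatorname{mat}T$. □

### 3.2 Rounding along cuts

**Lemma 3.2.** *Let $T\in\mathcal T_k$ and $|J|\le k-2$. Let $A\subseteq[N]$ have $k-1$ elements, including distinct indices $a(e)$ with $e\in C_{a(e)}$ for $e\in J$. Then there is $Y\in\mathcal K(T_J)$ such that $Y_{ef}=X^J_{ef}$ whenever $e=f$ or $e\in\bigcup_{a\in A}C_a$.*

*Proof.* Put $A'=A\setminus\{a(e):e\in J\}$. For each $\iota\in\prod_{a\in A'}C_a$, the set $I(\iota)=J\cup\{\iota_a:a\in A'\}$ has at most $k-1$ arcs. Decompose each flow $\operatorname{beam}_{I(\iota)}(T)$ into weighted paths. Let $Y$ be the flow matrix of all these paths together. Repeated use of (1) gives
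$$Y_{ff}=\sum_\iota T_{I(\iota)\cup\{f\}}=T_{J\cup\{f\}}.$$

Let $e\in C_a$ with $a\in A'$. By (2), a path obtained from $\iota$ contains $e$ exactly when $\iota_a=e$. So
$$Y_{ef}=\sum_{\iota:\,\iota_a=e}T_{I(\iota)\cup\{f\}}=T_{J\cup\{e,f\}}.$$
If $e\in J$, all paths used contain $e$, and $Y_{ef}=Y_{ff}=X^J_{ef}$. Finally, if $e\in C_{a(e')}$ for some $e'\in J\setminus\{e\}$, both entries vanish. □

*Proof of the upper bound in Theorem 2.1.* Let $X\in\mathcal R(1)$. By definition or by Lemma 3.1, $X$ is a sum of matrices $X^J$ whose values $T_J$ add up to $1$.

Consider a nonzero term. The set $J$ lies on a path, so no two of its arcs share a cut. We can therefore choose $A$ and $Y$ as in Lemma 3.2. A path has at most $N-k+1$ arcs outside $\bigcup_{a\in A}C_a$, and $Y$ differs from $X^J$ only on pairs of distinct arcs outside this union. Since $Q$ is normalized and $X^J\ge0$,
$$T_J\operatorname{qspl}(Q)\le\langle Q,Y\rangle\le\langle Q,X^J\rangle+(N-k+1)(N-k)\,T_J .$$
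Summing over the terms gives the bound. □

### 3.3 The level of convergence on a given graph

A *chain of length $m$* is a sequence of vertices $v_0,\dots,v_m$ with at least two directed paths from $v_{i-1}$ to $v_i$ for each $i$. Let $b(G)$ be the largest length of a chain. Chains of length two correspond to the nondegenerate two-path systems that govern linearizability of the QSPP [CKL+23].

**Theorem 3.3.** *Let $G$ be a proper DAG and $k\ge2$. Then $\mathcal K_k=\mathcal K$ if and only if $k\ge b(G)$. In this case $\mathcal K_k^+=\mathcal K$ as well.*

*Proof.* For $f\in\mathbb R_+^{\mathcal P}$, put $T^f_J=\sum_{P\supseteq J}f_P$. We show by induction on $k\ge1$ that, if $b(G)\le k$, every $T\in\mathcal T_k$ equals some $T^f$. All matrices $X^J$ then belong to $\mathcal K$. Together with Lemma 3.1, this gives both equalities.

The case $k=1$ is flow decomposition, and the case of a single path follows from (1). Otherwise, let $U$ be the set of vertices reached from $s$ by exactly one path. It contains $s$, excludes $t$, and is closed under taking predecessors. So the arcs leaving $U$ form a cut $C$.

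For $e=(u,v)\in C$, let $G_e$ be the union of the paths through $e$. Up to $v$, this graph is a single path. A chain of positive length in $G_e$ can thus be made to start at $v$, and it extends in $G$ by placing $s$ in front. Hence $b(G_e)\le k-1$. By (2), the tensor $(T_{J\cup\{e\}})_{|J|\le k-1}$ is supported on $G_e$ and belongs to its cone $\mathcal T_{k-1}$. The induction hypothesis represents it by weights on paths through $e$.

Let $f$ collect these weights over all $e\in C$, and put $Z=T-T^f$. By construction, $Z_J=0$ if $J$ meets $C$. By (1), $Z_J=0$ if $|J|<k$. If an arc $a$ has both ends in $U$, the flow on $a$ is always the sum of the flows on those arcs of $C$ whose unique access path contains $a$. Applying this to the beams at $J\setminus\{a\}$ shows that $Z_J=0$ whenever $J$ contains an arc with tail in $U$.

Suppose that $Z\ne0$, and number the vertices in topological order. Choose $J$ with $Z_J\ne0$ so that the sum of the numbers of its tails is least. This set consists of $k$ arcs $e_1,\dots,e_k$, in this order on a path. Call their tails $u_1,\dots,u_k$, and put $u_{k+1}=t$.

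Fix $i$. The vector $\operatorname{beam}_{J\setminus\{e_i\}}(Z)$ is a difference of two flows of equal value, so it satisfies conservation at every vertex. It is nonzero on $e_i$, hence also on another arc $a$ incident with $u_i$. By the choice of $J$, the arc $a$ cannot enter $u_i$, so it leaves $u_i$. The set $(J\setminus\{e_i\})\cup\{a\}$ lies on a path, which provides a second path from $u_i$ to $u_{i+1}$. As $u_1\notin U$, the sequence $s,u_1,\dots,u_k,t$ is a chain of length $k+1$. This is a contradiction.

Conversely, let $v_0,\dots,v_{k+1}$ be a chain. Choose distinct $(v_{i-1},v_i)$-paths $P_i^0,P_i^1$ and arcs $a_i\in P_i^1\setminus P_i^0$. After fixing an initial and a final segment, each $y\in\{0,1\}^{k+1}$ determines a path $P(y)$. Whether $P(y)$ uses a given arc depends on at most one coordinate of $y$.

On any set $S$ of at most $k$ coordinates, give probability $1/k$ to each unit vector and probability $1-|S|/k$ to zero. These distributions have consistent marginals, so they define $T_J=\Pr[J\subseteq P(y)]$ for $|J|\le k$. For $|J|<k$, the beam at $J$ equals $T_J$ on the fixed segments. On the $i$th segment it is a nonnegative combination of $P_i^0$ and $P_i^1$ of total weight $T_J$. Hence $T\in\mathcal T_k$.

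Expanding $(1-\sum_i(\mathbf 1_P)_{a_i})^2\ge0$ shows that $\mathcal K(1)$ satisfies
$$\sum_iX_{a_ia_i}-\sum_{i\ne j}X_{a_ia_j}\le1 .$$
For $X=\operatorname{mat}T$, the left side is $(k+1)/k$. □

For example, the $\ell\times\ell$ grid has $b(G)=\ell-1=N/2$. The $4\times4$ and $3\times3\times3$ grids both have $b(G)=3$. This explains why [SBS17, Table 2] reports gaps for $\mathcal K_2$, but none for $\mathcal K_3$, on these two graphs.

## 4 Lower bounds

### 4.1 Local distributions

Let $\Lambda_1,\dots,\Lambda_N$ be finite sets of labels. We regard $\Lambda_i$ as the $i$th bundle of a series of parallel arcs, so that a path is a labeling $x\in\prod_i\Lambda_i$. Adding labels of probability zero turns this graph into some $H_{q,N+1}$.

A *local family* $\mu$ consists of distributions $\mu_A$ of partial labelings $x_A$, with consistent marginals. The sets $A$ range over a collection that is closed under taking subsets and contains all sets of size at most $k$. We call $\mu$ *$k$-positive* if
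$$\sum_{S,S'\in\mathcal S}\mathbb E_{\mu_{S\cup S'}}\big[f_S(x_S)f_{S'}(x_{S'})\big]\ge0 \tag{4}$$
for all real functions $f_S$, whenever $\mathcal S$ is a collection with $|S\cup S'|\le k$ for all $S,S'\in\mathcal S$.

For a set $J$ of at most $k$ arcs, let $T_J$ be the probability under $\mu$ of using all of them. Put $X(\mu)=\operatorname{mat}T$.

**Lemma 4.1.** *If $\mu$ is $k$-positive, then $X(\mu)\in\mathcal K_k(1)\cap\mathcal K_k^+(1)$.*

*Proof.* By consistency, $\operatorname{beam}_J(T)$ sums to $T_J$ on each bundle. So $T\in\mathcal T_k$ and $T_\emptyset=1$.

For a monomial $m$ of degree $k$, define $L(m)=N^{2-k}T_{\operatorname{supp}m}$. Then $L(\sigma^{k-2}z_ez_f)=T_{\{e,f\}}$. Consider a generator $z^\alpha g^2$ of $\Sigma_k$, and expand $g=\sum_mc_mm$ into monomials. Let $S_m$ be the set of bundles met by $z^\alpha m$. Let $f_m$ be $c_m$ times the indicator that all arcs of $z^\alpha m$ are used. We have $|S_m\cup S_{m'}|\le k$ and
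$$L(z^\alpha g^2)=N^{2-k}\sum_{m,m'}\mathbb E[f_mf_{m'}].$$
This is nonnegative by (4), after grouping terms with the same set $S_m$. □

For a labeling $x$, let $\Gamma(x)$ be the graph on $[N]$ whose edges are the pairs $ij$ with $\mu_{\{i,j\}}(x_i,x_j)>0$.

**Theorem 4.2.** *For all $2\le k\le N$, there is a $k$-positive local family such that $\operatorname{tw}(\Gamma(x))\le k-1$ for every labeling $x$.*

We first show that this implies the main result.

*Proof of the lower bound in Theorem 2.1.* Take $\mu$ from Theorem 4.2. Set $Q_{ef}=1$ if $e,f$ lie in different bundles and $X(\mu)_{ef}=0$. Set all other costs to zero. Both relaxations have value $0$ by Lemma 4.1.

The cost of a path $x$ is twice the number of non-edges of $\Gamma(x)$. A graph on $N$ vertices of treewidth at most $k-1$ has at most
$$\rho:=(k-1)N-\binom k2$$
edges. Every path therefore costs at least $N(N-1)-2\rho=(N-k)(N-k+1)$. □

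### 4.2 A criterion for positivity

Let $p$ be prime. An *$\varepsilon$-noise* is a function $\kappa:\mathbb F_p\to\mathbb R_+$ of average $1$ such that
$$|\hat\kappa(\omega)|\le\varepsilon\quad(\omega\ne0),\qquad\text{where }\ \hat\kappa(\omega)=\frac1p\sum_u\kappa(u)e^{-2\pi i\omega u/p}.$$
Translates of $\varepsilon$-noises are $\varepsilon$-noises. So are their convolutions $(\kappa*\kappa')(u)=\frac1p\sum_v\kappa(v)\kappa'(u-v)$.

Suppose that $\mu_{A\cup B}$ is defined. Fix a value of $x_{A\cap B}$ of positive probability, and let $\nu,\nu'$ be the conditional laws of $x_A,x_B$. We say that $A$ and $B$ are *$\varepsilon$-linked* if, for each such value, the conditional joint law has the form
$$\nu(x_A)\,\nu'(x_B)\prod_{\lambda=1}^m\kappa_\lambda\big(u_\lambda(x_A)+u'_\lambda(x_B)\big). \tag{5}$$
Here $m\ge0$, the $\kappa_\lambda$ are $\varepsilon$-noises, and the vectors $u,u'$ must be uniform on $\mathbb F_p^m$ under $\nu,\nu'$, respectively.

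**Lemma 4.3.** *Let $\mathcal F$ be a collection of sets closed under intersection. Suppose that any two members are $\varepsilon$-linked and that $\varepsilon|\mathcal F|\le1$. Then $\sum_{A,B\in\mathcal F}\mathbb E[f_Af_B]\ge0$ for all real functions $f_A$ of $x_A$.*

*Proof.* Put $V_A=L^2(\mu_A)$. We first show that, for $f\in V_A$ and $g\in V_B$,
$$\mathbb E[f\mid x_{A\cap B}]=0\quad\Longrightarrow\quad|\mathbb E[fg]|\le\varepsilon\|f\|\,\|g\|. \tag{6}$$
Condition on $x_{A\cap B}$, and put $\phi(u)=\mathbb E_\nu[f\mid u]$ and $\psi(u')=\mathbb E_{\nu'}[g\mid u']$. By (5), the conditional expectation of $fg$ is
$$\sum_{\omega\in\mathbb F_p^m}\hat\phi(-\omega)\,\hat\psi(-\omega)\prod_\lambda\hat\kappa_\lambda(\omega_\lambda).$$
The term $\omega=0$ vanishes. In every other term, the product has modulus at most $\varepsilon$. By Cauchy–Schwarz, Parseval and Jensen, the sum has modulus at most $\varepsilon\|f\|_\nu\|g\|_{\nu'}$. Averaging over $x_{A\cap B}$ and using Cauchy–Schwarz again gives (6).

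By consistency, $V_B$ is a subspace of $V_A$ when $B\subseteq A$. Let $W_A$ be the orthogonal complement in $V_A$ of the sum of all $V_B$ with $B\in\mathcal F$ and $B\subsetneq A$. Induction gives $V_A=\sum_{B\in\mathcal F,\,B\subseteq A}W_B$. Decompose each $f_A$ in this way and collect the terms with the same index. By bilinearity and consistency, this leaves $\sum_{A,B}\mathbb E[f_Af_B]$ unchanged. So we may assume that $f_A\in W_A$.

If $A\ne B$, then $A\cap B\in\mathcal F$ is a proper subset of one of them, say $A$. Then $f_A$ is orthogonal to $V_{A\cap B}$, and (6) applies. We obtain
$$\sum_{A,B}\mathbb E[f_Af_B]\ge\sum_A\|f_A\|^2-\varepsilon\sum_{A\ne B}\|f_A\|\|f_B\|\ge(1-\varepsilon|\mathcal F|)\sum_A\|f_A\|^2\ge0.\qquad\square$$

We also need noises with small support. The next lemma is a standard random construction, proved in the appendix.

**Lemma 4.4.** *Let $\varepsilon>0$.*

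*(a) If $c_1,\dots,c_D$ are independent and uniform in $\mathbb F_p$, then $\frac pD\sum_i\mathbf 1_{\{c_i\}}$ fails to be an $\varepsilon$-noise with probability at most $4pe^{-D\varepsilon^2/4}$.*

*(b) For every $m\ge1$, there are a prime $p$ and an $\varepsilon$-noise such that no $m$ elements of its support, with repetitions allowed, sum to zero.*

### 4.3 Excluding all graphs of large treewidth

We use the theorem of Seymour and Thomas [ST93] in the following form. If $\operatorname{tw}(F)\ge k$, one can assign to each $S\subseteq V(F)$ with $|S|\le k$ a component $\beta(S)$ of $F-S$, so that any two of the assigned components *touch*. This means that they intersect or are joined by an edge. It follows that $\beta(S')\subseteq\beta(S)$ whenever $S\subseteq S'$.

**Proposition 4.5.** *Let $F$ be a connected graph with $\operatorname{tw}(F)\ge k\ge2$. There is a $k$-positive local family on $V(F)$ such that no graph $\Gamma(x)$ contains all edges of $F$.*

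*Proof.* Take $p$ and $\kappa$ from Lemma 4.4(b), with $m=|E(F)|$ and $\varepsilon=2^{-|V(F)|}$. A label of a vertex $i$ is a vector $x_i=(x_{i,j})_{j\sim i}$ over $\mathbb F_p$, indexed by the neighbors of $i$, whose entries sum to zero. Put
$$\ell_{ij}(x)=x_{i,j}+x_{j,i},\qquad h_A=\prod_{ij\in E(F),\ i,j\in A}\kappa(\ell_{ij}).$$
The values $\ell_{ij}(x)$ sum to zero over $E(F)$. Hence
$$\text{every labeling has an edge }ij\text{ with }\kappa(\ell_{ij}(x))=0. \tag{7}$$
All densities below are relative to uniform independent labels.

*Step 1: the distributions.* Let $M\neq\emptyset$ induce a connected subgraph, and let $E_M$ be the set of edges meeting $M$. Fix the labels outside $M$, and choose those in $M$ uniformly. A combination $\sum_{ij\in E_M}\omega_{ij}\ell_{ij}$ is constant exactly when $\omega$ is constant on the edges at each vertex of $M$. By connectivity, this means that $\omega$ is constant on $E_M$. So $(\ell_{ij})_{ij\in E_M}$ is uniform on the affine hyperplane with coordinate sum
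$$s_M=\sum_{i\in M,\ j\notin M,\ j\sim i}x_{j,i}.$$
The average of $\prod_{ij\in E_M}\kappa(\ell_{ij})$ is therefore $\kappa_M(s_M)$, where $\kappa_M$ is the $|E_M|$-fold convolution of $\kappa$. If at least one factor is omitted, the average is $1$.

Let $r\in V(F)$ and $A\subseteq V(F)\setminus\{r\}$. Average $h_{V(F)\setminus\{r\}}$ over the labels outside $A$. This average factors over the components of $F-(A\cup\{r\})$, and each component adjacent to $r$ contributes $1$. The result is
$$h_A\prod_M\kappa_M(s_M), \tag{8}$$
where $M$ ranges over the components of $F-A$ that do not contain $r$. For $A=\emptyset$ this equals $1$, so $h_{V(F)\setminus\{r\}}$ is a probability density. Its marginal (8) depends on $r$ only through the component of $F-A$ containing $r$.

Call $A$ *small* if it is disjoint from some $\beta(S)$. The sets $\beta(S)$ disjoint from $A$ are connected and touch each other. They thus lie in a single component of $F-A$, which we call $\beta(A)$. Define $\mu_A$ by (8), with $r\in\beta(A)$.

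Sets of size at most $k$ are small, and so are subsets of small sets. The family is consistent, because one vertex $r$ can be used for $A$ and for all its subsets. For an edge $ij$, the density of $\mu_{\{i,j\}}$ has the factor $\kappa(\ell_{ij})$. By (7), no $\Gamma(x)$ contains $F$.

*Step 2: a collection closed under intersection.* Let $\mathcal S$ be as in (4), and define
$$\mathcal F=\Big\{V(F)\setminus\bigcup_{S\in\mathcal S'}\beta(S):\ \emptyset\ne\mathcal S'\subseteq\mathcal S\Big\}.$$
This collection is closed under intersection, and $\varepsilon|\mathcal F|\le1$. Each $S\in\mathcal S$ is contained in the member $V(F)\setminus\beta(S)$. By Lemma 4.3, it suffices to show that any $A,B\in\mathcal F$ are $\varepsilon$-linked.

The sets $A$ and $B$ avoid $\beta(S)$ and $\beta(S')$, respectively, for some $S,S'\in\mathcal S$. Hence $A\cup B$ avoids $\beta(S\cup S')$ and is small. Put $R=\beta(A\cup B)$.

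The complement of each member of $\mathcal F$ is connected, since it is a union of connected sets that touch. So the densities of $\mu_A,\mu_B,\mu_{A\cap B}$ are simply $h_A,h_B,h_{A\cap B}$. Condition on $x_{A\cap B}$. By (8), the conditional joint law is $\nu\otimes\nu'$ times one noise factor for each of the following objects, which we call *links*:

* an edge $ij$ with $i\in A\setminus B$ and $j\in B\setminus A$, with factor $\kappa(x_{i,j}+x_{j,i})$;
* a component $M\ne R$ of $F-(A\cup B)$, with factor $\kappa_M(s_M)$.

For a link $\lambda$, split the argument of its factor into the terms coming from $A\setminus B$, from $B\setminus A$, and from $A\cap B$. Call the first two sums $u_\lambda$ and $u'_\lambda$. The third is constant, and we absorb it by translating the noise. This gives the form (5). It remains to prove uniformity, and by symmetry it suffices to treat $u$.

*Step 3: uniformity.* Fix a link $\lambda$. Since $F-B$ is connected, we can choose a simple path $\pi$ in $F$ as follows. If $\lambda$ is a component $M$, then $\pi$ runs in $F-B$ from a vertex of $M$ to a vertex of $R$. If $\lambda$ is an edge $ij$ with $j\in B\setminus A$, then $\pi$ starts with $j,i$ and continues in $F-B$ to a vertex of $R$.

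Each vertex of $\pi$ in $A$ is an inner vertex of $\pi$ and belongs to $A\setminus B$. At each such vertex, add $1$ to the coordinate of the entering edge and subtract $1$ from that of the leaving edge. This translation maps labels to labels and fixes $x_{A\cap B}$. It also fixes $\ell_{ij}$ for every edge inside $A$. So it preserves $\nu$.

For a component link $M$, the translation changes $u_M$ by the number of times $\pi$ leaves $M$, minus the number of times it enters $M$. This is $1$ if $M=\lambda$, and $0$ otherwise. An edge link has an end in $B$, so it can occur on $\pi$ only as the first edge. In that case it is $\lambda$, and its coordinate increases by $1$.

Thus the law of $u$ is invariant under adding the unit vector at $\lambda$. This holds for every link, so $u$ is uniform. □

*Proof of Theorem 4.2.* Apply Proposition 4.5 to every connected graph $F$ with $V(F)\subseteq[N]$ and $\operatorname{tw}(F)\ge k$. Extend each family to $[N]$ by giving the other vertices a single label. Let $\mu$ be the independent product of these families, so that a label has one coordinate for each $F$.

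Condition (4) says that a certain matrix is positive semidefinite. Its rows and columns are the pairs $(S,y)$ with $S\in\mathcal S$, and its entries are $\Pr[x_S=y,\ x_{S'}=y']$. For $\mu$, this matrix is the entrywise product of the matrices of the factors, with rows and columns repeated. By the Schur product theorem, $\mu$ is $k$-positive.

Suppose that $\operatorname{tw}(\Gamma(x))\ge k$. Then some component $F$ of $\Gamma(x)$ has treewidth at least $k$. The $F$-coordinate of $x$ has positive probability on every edge of $F$, contrary to Proposition 4.5. □

### 4.4 Smaller instances

The product above can have doubly exponentially many labels. For Theorem 2.1, however, only the number of edges of $\Gamma(x)$ matters. We can control this number more cheaply, using the linear map behind Kalai's hyperconnectivity matroid [Kal85].

**Proposition 4.6.** *Let $2\le k\le N$ and $j\in[N]$. There is a $0/1$ instance on $H_{q,N+1}$, with $\log q=O\big(k^3(N/j)\log N\big)$, for which both relaxations of degree $k$ have value $0$ and*
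$$\operatorname{qspl}(Q)\ge(N-k)(N-k+1)-2(j-1).$$

*Proof.* Let $p>N$ be prime and $\varepsilon=(N+1)^{-k}$. The labels are the polynomials over $\mathbb F_p$ of degree at most $k-2$, so $q=p^{k-1}$. For $a<b$ in $[N]$, put $\ell_{ab}(x)=x_a(b)-x_b(a)$ and take an $\varepsilon$-noise $\kappa_{ab}$. For $|A|\le k$, give $\mu_A$ the density
$$\prod_{a<b,\ a,b\in A}\kappa_{ab}(\ell_{ab}).$$
A uniform label takes independent uniform values at any $k-1$ points. Averaging over one label therefore removes all factors involving it. So $\mu$ is a local family.

Let $|A\cup B|\le k$. Conditioned on $x_{A\cap B}$, the joint law has the form (5), with one factor for each pair $a\in A\setminus B$, $b\in B\setminus A$, and with $u_{ab}=\pm x_a(b)$. Some polynomial of degree at most $k-2$ equals $1$ at $b$ and vanishes on $(A\cup B)\setminus\{a,b\}$. Adding it to $x_a$ preserves $\nu$ and changes only the coordinate $u_{ab}$, by $\pm1$. Hence $u$ is uniform, and likewise $u'$. Apply Lemma 4.3 to the collection of all subsets of members of $\mathcal S$, which has size at most $(N+1)^k$. It follows that $\mu$ is $k$-positive.

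The kernel of the linear map $\ell=(\ell_{ab})$ contains the labelings $x_a=\Phi(a,\cdot)$, where $\Phi$ is a symmetric polynomial of degree at most $k-2$ in each of two variables. These form a space of dimension $\binom k2$. So the image of $\ell$ has at most $p^\rho$ elements.

Choose the noises independently as in Lemma 4.4(a), with $D=\lceil4\varepsilon^{-2}\ln(8pN^2)\rceil$. With probability at least $3/4$, all of them are $\varepsilon$-noises. The probability that some vector in the image of $\ell$ has $\rho+j$ coordinates in the respective supports is at most
$$p^\rho N^{2(\rho+j)}(D/p)^{\rho+j}=(N^2D)^{\rho+j}p^{-j}.$$
Since $\rho+j\le kN$, this is at most $1/2$ once $p\ge2(N^2D)^{kN/j}$. We have $\ln(N^2D)=O(k\ln N+\ln\ln p)$, so there is such a prime with $\ln p=O(k^2(N/j)\ln N)$.

For a successful choice, every $\Gamma(x)$ has at most $\rho+j-1$ edges. Define $Q$ as in Section 4.1. □

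With $j=1$, the exact gap is attained with $\log q=O(k^3N\log N)$. For fixed $k$ and $0<\delta\le1$, the choice $j=\lceil\delta N\rceil$ comes within $2\delta N$ of it on graphs of size polynomial in $N$.

## 5 Applications

### 5.1 Sparse interactions

Give each pair $ij$ of distinct bundles a weight $w_{ij}\ge0$. Put
$$\Delta_k(w)=\min\Big\{\sum_{ij\notin E(F)}w_{ij}:\ V(F)=[N],\ \operatorname{tw}(F)\le k-1\Big\}.$$

**Theorem 5.1.** *Let $2\le k\le N$. Consider the instances on $H_{q,N+1}$, with $q$ arbitrary, whose costs between bundles $i\ne j$ lie in $[0,w_{ij}]$. For each of $\mathcal K_k$ and $\mathcal K_k^+$, the largest gap over these instances is $2\Delta_k(w)$.*

*Proof.* For the lower bound, multiply the costs of Section 4.1 between bundles $i$ and $j$ by $w_{ij}$.

For the upper bound it suffices to treat $\mathcal K_k$, by Lemma 3.1. By (1), a tensor in $\mathcal T_k$ of value $1$ defines a local family. Take a minimizing graph $F$ and a tree decomposition with bags of size at most $k$. As in [WJ04], sample the labels of a root bag, and then sample each bag conditionally on its intersection with its parent. The resulting random path has the prescribed marginal on every vertex and every edge of $F$. Each other pair $ij$ increases the expected cost by at most $2w_{ij}$. □

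In particular, $\mathcal K_k^+$ solves all such instances with a given interaction graph $F$ if and only if $\operatorname{tw}(F)<k$. The threshold known for the linear hierarchy is thus also the threshold for the semidefinite one.

### 5.2 Maximization and pairwise capacities

**Corollary 5.2.** *Let $G$ be a proper DAG, let $2\le k\le N$, and let $Q$ be symmetric and entrywise nonnegative. Then*
$$\max_{X\in\mathcal K_k(1)}\langle Q,X\rangle\le\frac{N(N-1)}{(k-1)(2N-k)}\ \max_{P\in\mathcal P}\mathbf 1_P^TQ\mathbf 1_P .$$
*The same holds for $\mathcal K_k^+$ if all paths have $N$ arcs. For both cones, the factor is attained on some $H_{q,N+1}$.*

*Proof.* Apply Lemma 3.2 with $J=\emptyset$ and a uniformly random $(k-1)$-set $A$. Two distinct arcs on a common path belong to two distinct cuts $C_a,C_{a'}$. Their entry is preserved with probability at least
$$1-\frac{(N-k+1)(N-k)}{N(N-1)}=\frac{(k-1)(2N-k)}{N(N-1)}.$$
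So $\mathbb E[Y]$ dominates this multiple of $X$ entrywise, which proves the inequality. The statement for $\mathcal K_k^+$ follows from Lemma 3.1.

For tightness, take $\mu$ from Theorem 4.2. Put $Q_{ef}=1$ when $e\ne f$ and $X(\mu)_{ef}>0$, and $Q_{ef}=0$ otherwise. Then $\langle Q,X(\mu)\rangle=N(N-1)$, while each path has value at most $2\rho=(k-1)(2N-k)$. □

The same family applies to the maximum flow problem with pairwise arc-capacities [SBS17, Section 6.2]. Take $X(\mu)$ as the capacity matrix, with $k<N$. Both relaxations admit a flow of value $1$. Every path contains a pair of capacity zero, so the true optimum is $0$. Neither hierarchy therefore has a multiplicative guarantee for this problem below degree $N$.

## 6 Perspectives

Our lower bounds use large bundles. We have not determined the worst-case gaps for a fixed number of parallel arcs, or for grids. The two hierarchies may well differ there, as the experiments of [SBS17] suggest.

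Theorem 3.3 gives the exact level of convergence of the tensor hierarchy on each proper DAG. For the semidefinite hierarchy it gives an upper bound, which Theorem 2.1 shows to be attained on some graph for each value $b(G)\ge3$. A characterization of this level for every graph remains open.

## A Proof of Lemma 4.4

*Proof.* (a) The function is nonnegative and has average $1$. For $\omega\ne0$, its Fourier coefficient is the mean of the $D$ independent variables $e^{-2\pi i\omega c_j/p}$. Their real and imaginary parts have mean zero and lie in $[-1,1]$. By Hoeffding's inequality, each part of the mean exceeds $\varepsilon/\sqrt2$ in absolute value with probability at most $2e^{-D\varepsilon^2/4}$. A union bound over both parts and all $\omega\neq0$ gives the claim.

(b) Let $p>m$ and $D=\lceil4\varepsilon^{-2}\ln(16p)\rceil$. The failure probability in (a) is then at most $1/4$. Each sum $c_{i_1}+\dots+c_{i_m}$ is a nonzero linear form in the samples, so it vanishes with probability $1/p$. The probability that any of these sums vanishes is at most $D^m/p$, which tends to zero as $p$ grows. For large $p$, both requirements hold with positive probability. □
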